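# OPTIMAL CONVERGENCE RATE OF DUAL DECOMPOSITION WITH A NUMERICALLY BANDED HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual decomposition of regular multiagent model predictive control problems with nondelayed couplings, the entries of the dual Hessian decay like $\omega^{|i-j|}$. We determine how fast such a dual problem can be solved when the coordinator receives, in each round, $b$ real numbers per dual variable, each the exact value of a linear functional of the dual function. For strongly convex dual functions with a Lipschitz continuous Hessian, fixed $b$, and $T\to\infty$, the smallest error that can be guaranteed after $T$ rounds, uniformly in the horizon, is
$$\omega^{(1+o(1))\,bT^2/2}.$$
A deterministic method that uses only gradients attains this rate. The lower bound covers adaptive and randomized methods, and holds for quadratic problems with a horizon proportional to $T$.

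**Key words.** dual decomposition, dual Hessian, superlinear convergence, communication, oracle complexity

**AMS subject classifications.** 49M27, 90C53, 90C60, 65Y20

## 1. Introduction

Dual decomposition coordinates interacting dynamical systems through prices. The agents solve their own control problems, their responses are summed, and a coordinator updates the prices. Gradient methods [13] need one aggregated number per price and iteration. Newton methods [10] need far fewer iterations, but the dual Hessian is dense.

Klintberg and Gros [9] showed that, for nondelayed couplings, the dual Hessian decays exponentially away from its diagonal. They proposed to communicate only a band of it, and proved a local linear rate that improves with the bandwidth. They left open the trade-off between bandwidth and number of iterations. Behind this lies a more basic question: given a communication budget that is linear in the horizon, what should be sent, and how much of the speed of Newton's method can be retained?

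Existing theory does not settle this question. Without structure, gradient methods cannot beat a linear rate in high dimension [11], even with randomization [5]. Explicit superlinear rates for quasi-Newton methods deteriorate with the dimension [14], and their infinite-dimensional counterparts rely on compactness [7]. Banded matrices can be recovered from a few products with probing vectors [3, 12], and decaying matrices can be approximated in the same way [6]. This suggests spending half of $T$ rounds on probing and half on Newton-like steps, which with $b$ gradients per round would give an error of about $\omega^{bT^2/4}$. On the side of lower bounds, Gaussian conditioning has been used for matrix-vector products [2], and for general linear measurements in low-rank recovery [8]. These lower bounds do not address off-diagonal decay.

In this paper, we show that the optimal exponent is $bT^2/2$, asymptotically in $T$, for smooth and strongly convex dual functions. The method that attains it never requests second derivatives, and its guarantee is independent of the horizon. The matching lower bound allows arbitrary linear functionals of the dual function, including bands, sketches, and Hessian-vector products. In this worst-case sense, Hessian data are worth no more than the same amount of gradient data. Exact real arithmetic is assumed throughout.

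Section 2 formulates the problem and states the main theorem. Section 3 constructs the method, and section 4 proves the lower bound. The resulting trade-off is given in section 5, and section 6 concludes.

**1.1. Notations and terminology.** For vectors, $|x|$ is the Euclidean norm and $\|x\|_\infty$ the maximum norm. For matrices, $\|A\|_\infty$, $\|A\|_2$, and $\|A\|_F$ are the maximum row sum, spectral, and Frobenius norms. The space $\mathbb S^n$ of symmetric matrices carries the inner product $\operatorname{tr}(XY)$. A matrix has bandwidth $M$ if $A_{ij}=0$ for $|i-j|>M$. The symmetric matrices with bandwidth $M$ form the subspace $\mathbb B_M$, and $[A]_M$ is the truncation of $A$ to this band. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

## 2. Problem formulation

As in [9], consider
$$\min_z\ \sum_{k=1}^P f_k(z_k)\quad\text{s.t.}\quad \sum_{k=1}^P F_kz_k=e,\qquad C_kz_k=d_k,\quad k=1,\dots,P. \tag{2.1}$$
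Each $f_k$ is a sum of convex stage costs over a horizon of $N$ stages, $C_k$ is block bidiagonal, and $F_k$ is block diagonal. Relaxing the $n$ coupling constraints, where $n$ is proportional to $N$, gives the convex dual function
$$d(\lambda)=-\min_{C_kz_k=d_k}\Big\{\sum_k f_k(z_k)+\lambda^\top\Big(\sum_kF_kz_k-e\Big)\Big\}.$$
We fix constants $\omega\in(0,1)$, $0<\mu<1<\beta$, and $L\ge0$.

*Assumption* 2.1. The function $d$ belongs to $C^2(\mathbb R^n)$, and for all $\lambda,\lambda'$:

1. $\nabla^2d(\lambda)\succeq\mu I$, and the minimizer satisfies $\|\lambda^*\|_\infty\le1$.
2. $|(\nabla^2d(\lambda))_{ij}|\le\beta\omega^{|i-j|}$.
3. $\|\nabla^2d(\lambda)-\nabla^2d(\lambda')\|_\infty\le L\|\lambda-\lambda'\|_\infty$.

Part 1 is a quantitative constraint qualification together with a choice of scale. Parts 2 and 3 follow from uniform regularity of the data. Indeed, by [9, Proposition 3.1], $\nabla^2d=\sum_kF_kW_kF_k^\top$ and $\partial z_k^*/\partial\lambda=-W_kF_k^\top$, where $H_k=\nabla^2f_k(z_k^*(\lambda))$ and
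$$W_k=H_k^{-1}-H_k^{-1}C_k^\top(C_kH_k^{-1}C_k^\top)^{-1}C_kH_k^{-1}.$$
Suppose that the stage dimensions and the blocks of $F_k$ and $C_k$ are uniformly bounded, that $C_kC_k^\top$ is uniformly positive definite, and that the stage Hessians are uniformly positive definite, bounded, and Lipschitz continuous. The inverse of a banded positive definite matrix decays exponentially, with constants determined by its bandwidth and extreme eigenvalues [4]. Hence $W_k$ decays exponentially and $z_k^*$ is Lipschitz continuous in the maximum norm. With the identity $W_k-W_k'=W_k(H_k'-H_k)W_k'$, this gives parts 2 and 3 for $d/P$, with constants independent of $N$ and $P$.

**Definition 2.2.** A *method with budget* $b\in\mathbb N$ proceeds in $T$ rounds. In each round it chooses at most $bn$ linear functionals and receives their values at $d$. It then returns a point $\lambda_T$. Its choices are measurable functions of the earlier answers and a random seed, and may depend on $n$, $T$, and the constants above.

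A gradient, a Hessian-vector product, and a diagonal of the Hessian each cost at most $n$ functionals. Thus the method of [9], with bandwidth $M$ and unit steps, has budget $M+2$. The model describes a coordinator that sees sums over the agents. It excludes messages that are nonlinear in $d$, such as proximal responses.

**Theorem 2.3.** *Let $b\in\mathbb N$ and $\delta\in(0,1)$.*

(a) *There is $T_0$, independent of $n$, such that for all $T\ge T_0$ and all $n$, a deterministic method with $b$ gradient evaluations per round achieves*
$$\|\lambda_T-\lambda^*\|_\infty\le\omega^{(1-\delta)bT^2/2}$$
*for every $d$ satisfying Assumption 2.1.*

(b) *There is $C_0$ such that the following holds for each integer $C\ge C_0$, all sufficiently large $T$, and $n=CT$. For every method with budget $b$, there is a quadratic problem (2.1) satisfying Assumption 2.1 on which, with probability at least $1-\delta$,*
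$$\|\lambda_T-\lambda^*\|_\infty\ge\omega^{(1+\delta)bT^2/2}.$$

## 3. A quasi-Newton strategy based on gradients

We displace each iterate along a probing vector, by somewhat more than its current error. The gradient there can be used both for a Newton step and to learn one more diagonal of the Hessian. This requires a single sequence of probing vectors whose first $j$ members stably determine almost $j$ diagonals. We first record a bound that is uniform in the horizon.

**Lemma 3.1.** *There are $h>0$, $\vartheta\in(0,1)$, and $c_1\ge1$, depending only on $\mu,\beta,\omega$, with the following property. If $S_1,\dots,S_t\succeq\mu I$ have entries bounded by $\beta\omega^{|i-j|}$, then*
$$\|(I-hS_t)\cdots(I-hS_1)\|_\infty\le c_1\vartheta^t,\qquad\|S_1^{-1}\|_\infty\le c_1.$$

*Proof.* Let $h=(1-\omega)/(\beta(1+\omega))$, so that $\|I-hS_l\|_2\le1-h\mu$. Choose $a>0$ with $2\beta\sum_{j\ge1}\omega^j(e^{aj}-1)\le\mu/2$, and let $D=\operatorname{diag}(e^{\pm aj})$. Bounding row and column sums gives $\|DS_lD^{-1}-S_l\|_2\le\mu/2$. Hence $\|D(I-hS_l)D^{-1}\|_2\le\vartheta:=1-h\mu/2$ for both signs, and entry $(i,j)$ of the product is at most $\vartheta^te^{-a|i-j|}$ in modulus. Summing over $j$ proves the first bound. The second follows from $S_1^{-1}=h\sum_{t\ge0}(I-hS_1)^t$. ∎

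The lemma applies to averages of $\nabla^2d$ along segments. In particular, gradient descent from $0$ with step size $h$ has error at most $c_1\vartheta^t$ after $t$ steps.

**3.1. Nested probing vectors.** Symmetry halves the number of probes needed for a banded matrix [12]. The next lemma obtains this saving for several bandwidths at once, with local reconstruction formulas.

**Lemma 3.2.** *For every $R\ge3$ there are $\zeta^1,\dots,\zeta^R\in[-1,1]^{\mathbb Z}$ and $\Gamma\ge1$ such that the following holds for $3\le r\le R$. On the matrices $X\in\mathbb R^{\mathbb Z\times\mathbb Z}$ with bandwidth $r-2$, each entry $X_{uv}$ is a fixed linear combination of the numbers*
$$(X\zeta^l)_w,\quad(X^\top\zeta^l)_w,\qquad l\le r,\quad|w-u|\le R^3, \tag{3.1}$$
*with coefficients whose absolute values sum to at most $\Gamma$.*

*Proof.* For a given $r$, write $a_u=(\zeta^1_u,\dots,\zeta^r_u)^\top$ and $Y_w=[a_{w-r+3},\dots,a_w]$. We choose the sequences with period $R^3$ so that, for every $r$:

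(i) Any $r$ consecutive vectors $a_u$ are linearly independent.

(ii) If $\Omega\in\mathbb R^{r\times r}$ satisfies $y^\top\Omega y'=0$ for all $w$ and all $y,y'\in\ker Y_w^\top$, then $\Omega=0$.

Almost every choice satisfies (i). For (ii), the columns of the symmetric matrix
$$Q_w=\det(Y_w^\top Y_w)I-Y_w\operatorname{adj}(Y_w^\top Y_w)Y_w^\top$$
lie in $\ker Y_w^\top$. It therefore suffices that $\Omega\mapsto(Q_w\Omega Q_w)_{w=1}^{R^3}$ be injective, which is the nonvanishing of a polynomial in the entries of the sequences. This polynomial is not identically zero. Indeed, a period contains $\binom r2$ disjoint windows of length $r-2$, and we can fill the window for the pair $\{i,j\}$ with the unit vectors other than the $i$th and $j$th. Thus almost every choice satisfies (ii) as well.

Now suppose that the numbers (3.1) vanish, and define
$$\Omega_w=\sum_{i\le w<j}\big(X_{ij}a_ia_j^\top-X_{ji}a_ja_i^\top\big).$$
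We have the discrete Green's identity
$$\Omega_w-\Omega_{w-1}=a_w\Big(\sum_jX_{wj}a_j\Big)^\top-\Big(\sum_jX_{jw}a_j\Big)a_w^\top .$$
The two sums list the numbers (3.1), so $\Omega_w$ equals a constant $\Omega$ for $|w-u|\le R^3$. Only indices $i\ge w-r+3$ contribute to $\Omega_w$. Hence (ii) and periodicity give $\Omega=0$.

Fix $w\in\{u-1,u\}$. Suppose that $X_{ij}$ or $X_{ji}$ is nonzero for some $i\le w<j$, and take the smallest such $i$. By (i), there is $y$ with $y^\top a_i=1$ and $y^\top a_l=0$ for $i<l\le i+r-1$. Then
$$0=\Omega_w^\top y\in\sum_{j=w+1}^{i+r-2}X_{ij}a_j+\operatorname{span}\{a_i,\dots,a_w\},$$
so (i) forces $X_{ij}=0$ for all $j>w$. Similarly, $\Omega_wy=0$ forces $X_{ji}=0$ for all $j>w$, a contradiction. Thus the off-diagonal entries of row $u$ vanish. Then $X_{uu}a_u=0$, so $X_{uu}=0$ too.

The functional $X\mapsto X_{uv}$ therefore vanishes on the common kernel of the finitely many functionals (3.1), and is a linear combination of them. Periodicity gives a uniform $\Gamma$. ∎

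Let $q\in\mathbb N$, and write each coordinate index as $uq+c$ with $0\le c<q$. For $1\le l\le R$ and $0\le c<q$, let $\xi^{(l-1)q+c+1}\in\mathbb R^n$ have the entry $\zeta^l_u$ at each index $uq+c$, and zeros elsewhere. Put $\gamma=1/(4Rq\Gamma)$.

**Proposition 3.3.** *For $3\le r\le R$ and $M=(r-2)q$, there is a linear map $\mathcal R_r:(\mathbb R^n)^{rq}\to\mathbb B_M$ such that*
$$\mathcal R_r\big((E\xi^j)_j\big)=E\quad\text{for }E\in\mathbb B_M,\qquad\big\|\mathcal R_r\big((g^j)_j\big)\big\|_\infty\le\frac1{2\gamma}\max_j\|g^j\|_\infty .$$

*Proof.* Extend $E$ and the data by zeros. The matrix $X^{cc'}=(E_{uq+c,\,vq+c'})_{u,v}$ has bandwidth $r-2$, and its transpose is $X^{c'c}$. Its numbers (3.1) are therefore entries of $E\xi^1,\dots,E\xi^{rq}$. Define $\mathcal R_r$ by the formulas of Lemma 3.2 on the upper half of the band, and by symmetry on the lower half. The bound follows because each row has at most $2Rq$ nonzero entries. ∎

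**3.2. Algorithm.** Two points $y,y'$ and a scale $\eta>0$ define the *secant pair*
$$s=(y-y')/\eta,\qquad g=(\nabla d(y)-\nabla d(y'))/\eta.$$
Suppose that pairs $(s^j,g^j)$ with $\|s^j-\xi^j\|_\infty\le\gamma$ are known for $j\le rq$. We define $B_r\in\mathbb B_M$ by
$$B_r=\mathcal R_r\big((g^j-B_r(s^j-\xi^j))_{j\le rq}\big). \tag{3.2}$$
By Proposition 3.3, the right-hand side is a contraction in $B_r$ with factor $1/2$, so the solution exists and is unique. Put $c_0=L+2\beta/(1-\omega)$ and $c_2=6c_0c_1$.

**Lemma 3.4.** *Suppose that $c_2\omega^M\le\gamma$, and that $y$ and all points used in (3.2) are within $\omega^M$ of $\lambda^*$ in the maximum norm. Then $B_r$ is invertible and*
$$\|y-B_r^{-1}\nabla d(y)-\lambda^*\|_\infty\le c_2\gamma^{-1}\omega^M\|y-\lambda^*\|_\infty .$$

*Proof.* Let $E=[\nabla^2d(\lambda^*)]_M$. Every average $\bar S$ of Hessians in this neighborhood satisfies $\|\bar S-E\|_\infty\le c_0\omega^M$. Since $\|s^j\|_\infty\le2$, we get $\|g^j-Es^j\|_\infty\le2c_0\omega^M$. Subtracting $E=\mathcal R_r((Es^j-E(s^j-\xi^j))_j)$ from (3.2) gives $\|B_r-E\|_\infty\le2c_0\omega^M/\gamma$.

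Write $\nabla d(y)=\bar S(y-\lambda^*)$. Then $\|B_r-\bar S\|_\infty\le3c_0\omega^M/\gamma\le1/(2c_1)$, and Lemma 3.1 yields $\|B_r^{-1}\|_\infty\le2c_1$. The new error is $B_r^{-1}(B_r-\bar S)(y-\lambda^*)$, which proves the claim. ∎

**Algorithm 3.1: Probing quasi-Newton strategy** $(x,R,J)$.

Set $q=bJ$ and $\rho=\omega^{Rq}$. Round $t\ge1$ uses the indices $j=b(t-1)+1,\dots,bt$.

1. In round $0$, evaluate $\nabla d(x)$.
2. In rounds $t=1,\dots,3J$, evaluate $\nabla d$ at the points $x+\rho\xi^j$. Pair each of them with $x$, at scale $\rho$.
3. Set $x_{3J+1}=x$ and $\rho_{3J+1}=\rho$. In rounds $t=3J+1,\dots,RJ$:
   - Evaluate $\nabla d$ at the points $x_t+\eta_t\xi^j$, where $\eta_t=2\rho_t/\gamma$. Call the last of these points $y_t$.
   - If $t>3J+1$, pair each point of round $t-1$ with $y_t$, at scale $\eta_{t-1}$.
   - With $r=\lfloor(t-1)/J\rfloor$ and $M_t=(r-2)q$, set
$$x_{t+1}=y_t-B_r^{-1}\nabla d(y_t),\qquad\rho_{t+1}=3c_2\gamma^{-2}\omega^{M_t}\rho_t .$$
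4. Return $x_{RJ+1}$.

The formulas of Lemma 3.2 are local, so (3.2) is a banded linear system. For fixed $R$ and $b$, the work of the coordinator is linear in $n$ and polynomial in $J$.

**3.3. Convergence of the strategy.**

**Lemma 3.5.** *Let $R\ge6$, and let $J$ be so large that $9c_2\gamma^{-3}\omega^{q/2}\le1$. If $\|x-\lambda^*\|_\infty\le\omega^{bRJ}$, then Algorithm 3.1 uses $RJ+1$ rounds and returns a point with error at most $\omega^{b(R-3)^2J^2/2}$.*

*Proof.* Since $q\le M_t\le(R-3)q$, the condition on $J$ gives
$$\rho_{t+1}\le\tfrac\gamma3\,\omega^{M_t-q/2}\rho_t\le\tfrac\gamma3\rho_t,\qquad 3\rho/\gamma\le\omega^{M_t},\qquad c_2\omega^{M_t}\le\gamma. \tag{3.3}$$
We show by induction that $\|x_t-\lambda^*\|_\infty\le\rho_t$. Suppose that this holds up to round $t$. Then $\|y_t-\lambda^*\|_\infty\le3\rho_t/\gamma$, and every point used so far is within $3\rho/\gamma$ of $\lambda^*$. The pairs of step 2 have $s^j=\xi^j$. Those formed in round $t$ of step 3 satisfy
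$$\|s^j-\xi^j\|_\infty=\frac{\|x_{t-1}-y_t\|_\infty}{\eta_{t-1}}\le\frac{\rho_{t-1}+3\rho_t/\gamma}{2\rho_{t-1}/\gamma}\le\gamma .$$
The first $b(t-1)\ge rq$ pairs are available, so Lemma 3.4 gives $\|x_{t+1}-\lambda^*\|_\infty\le\rho_{t+1}$. The final bound follows from (3.3), because
$$\sum_t(M_t-q/2)=qJ\sum_{r=3}^{R-1}\big(r-\tfrac52\big)=\tfrac12b(R-3)^2J^2.\qquad∎$$

*Proof of Theorem 2.3(a).* Choose $R\ge6$ with $(1-3/R)^2>1-\delta$. For large $J$, put $J'=\lceil2\sqrt J\,\rceil$. Gradient descent reaches the error $\omega^{bRJ'}$ in $O(J')$ rounds. Algorithm 3.1 with parameter $J'$ then reaches $\omega^{bRJ}$, and a second call with parameter $J$ reaches $\omega^{b(R-3)^2J^2/2}$. The total number of rounds is $RJ+O(\sqrt J)$, with constants independent of $n$. Taking the largest $J$ for which this is at most $T$ gives $RJ/T\to1$, and the claim follows. ∎

## 4. A lower bound for all linear messages

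After $t$ rounds, a method has imposed at most $btn$ linear conditions on the Hessian. Many perturbations with bandwidth slightly above $bt$ therefore remain undetected. We show that they limit the average gain per round to about $\omega^{bt}$, however the conditions are chosen.

Put
$$\delta_1=\delta/6,\qquad\alpha=\frac{\delta_1}{4(b+1)},\qquad C_0=\frac{2000\,b}{\alpha^2}.$$
Fix an integer $C\ge C_0$, and let $\ell$ be the smallest even integer with $\ell\ge2C/\delta_1$. Let $n=CT$ and $m=2\lfloor\alpha n/24\rfloor$. Throughout, $T$ is large, so that
$$m\le\alpha n/12,\qquad bTn\le m^2/8. \tag{4.1}$$
Implied constants depend only on $b,\delta,\omega,C$. An event is *negligible* if its probability is at most $e^{-c\sqrt n}$ for such a constant $c>0$.

**4.1. A random problem.** Use the orthonormal coordinates $X_{ii}$ and $\sqrt2X_{ij}$, $i<j$, on $\mathbb S^n$. Let $E$ have independent centered Gaussian coordinates with standard deviations $n^{-5}\omega^{|i-j|}$. Fix $v\in\mathbb R^n$ with $|v|=1/2$, and set
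$$S=I+E,\qquad d(\lambda)=\tfrac12\lambda^\top S\lambda-v^\top\lambda,\qquad\lambda^*=S^{-1}v .$$
Let $\mathcal E$ be the event that no coordinate exceeds $n^2$ standard deviations in modulus. Then $\mathbb P(\mathcal E^c)\le2n^2e^{-n^4/2}$, and on $\mathcal E$,
$$|E_{ij}|\le n^{-3}\omega^{|i-j|},\qquad\|E\|_F\le n^{-2},\qquad\tfrac12\le\det S\le2. \tag{4.2}$$

**Proposition 4.1.** *On $\mathcal E$, the function $d$ satisfies Assumption 2.1 and is the dual function of a problem (2.1) with scalar stages.*

*Proof.* Assumption 2.1 follows from (4.2). Take $N=n$ and $e=-v$. For each $i\le j$, introduce an agent with trajectory $z\in\mathbb R^n$, cost $|z|^2/2$, and constraints $z_l=0$ for $l<i$ and $z_{l+1}=\omega z_l$ for $i\le l<n$. Let $u_i$ be the $i$th unit vector.

For $i<j$, let the coupling matrix be diagonal, with entries $f$ and $\pm f$ at stages $i$ and $j$ and zeros elsewhere. This agent contributes
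$$\kappa\,(u_i\pm\omega^{j-i}u_j)(u_i\pm\omega^{j-i}u_j)^\top,\qquad\kappa=f^2\Big/\sum_{l=0}^{n-i}\omega^{2l},$$
to the dual Hessian. Choose $f$ and the sign to reproduce $S_{ij}$, so that $\kappa\le n^{-3}$. These agents add at most $n^{-2}$ to each diagonal entry. Agent $(i,i)$, coupled only at stage $i$, supplies the positive remainder of $S_{ii}$. ∎

We fix the seed of the method and let it ask nothing after round $T$. Its queries are affine functionals of $S$. Let $V_t\subset\mathbb S^n$ be the common kernel of the linear parts of the queries in rounds $1,\dots,t$. Then $\operatorname{codim}V_t\le btn$, and $V_{t+1}$ is determined by the answers up to round $t$.

We use two standard facts about Gaussian vectors.

**(G1)** Let a Gaussian vector have covariance $\Sigma\succ0$. Given the answers to adaptively chosen linear queries with common kernel $V$, it is Gaussian with covariance $\Sigma_V=\Sigma^{1/2}\Pi_{\Sigma^{-1/2}V}\Sigma^{1/2}$. For $V'\subset V$, it follows that
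$$\Sigma_{V'}\preceq\Sigma_V\preceq\Sigma,\qquad\operatorname{tr}(\Sigma_V-\Sigma_{V'})\le\|\Sigma\|_2(\dim V-\dim V').$$
Moreover, $\Sigma_V\succeq\sigma^2\Pi_{V'}$ if $\langle X,\Sigma^{-1}X\rangle\le\sigma^{-2}\langle X,X\rangle$ on $V'$.

**(G2)** If $y$ is Gaussian, with any mean and with covariance of spectral norm $O(1/n)$, then $|y|=(\mathbb E|y|^2)^{1/2}+O(n^{-1/4})$ outside a negligible event. This is Gaussian concentration for the norm.

**4.2. A measure of progress.** For $x\in\mathbb R^n$, let $A_x:\mathbb S^n\to\mathbb R^n$ be the map $X\mapsto Xx$. Its norm is at most $|x|$, and $A_x^\top u=(ux^\top+xu^\top)/2$. Let $\psi_j(x,V)$ be the $j$th smallest eigenvalue of $(A_x\Pi_VA_x^\top)^{1/2}$. It is absolutely homogeneous and 1-Lipschitz in $x$, and nondecreasing in $V$. We track
$$\pi_t=\psi_{2m}(\lambda^*,V_t),$$
which measures how strongly the undetected perturbations still act on the solution.

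The next lemma shows that the vectors on which $V$ acts weakly lie near a small subspace.

**Lemma 4.2.** *Let $\operatorname{codim}V\le m^2/8$ and $0<\tau\le1/2$. There is a subspace $U\subset\mathbb R^n$ with $\dim U<m/2$ such that*
$$|x|\le1,\quad\operatorname{dist}(x,U)>3\sqrt\tau\quad\Longrightarrow\quad\psi_m(x,V)>\tau .$$

*Proof.* Put $p=m/2$. Successively choose vectors $x_i$ with $|x_i|\le1$ and $\psi_m(x_i,V)\le\tau$, each at distance more than $3\sqrt\tau$ from the span of its predecessors. If the process stops before $p$ vectors are chosen, their span is the required $U$.

Suppose that $x_1,\dots,x_p$ have been chosen. For each $i$, there is an $m$-dimensional space on which $\|\Pi_VA_{x_i}^\top u\|_F\le\tau|u|$. In it, choose orthonormal vectors $u_{i1},\dots,u_{ip}$ orthogonal to $x_1,\dots,x_p$. The $p^2$ matrices $Q_{ij}=\sqrt2A_{x_i}^\top u_{ij}$ have the same Gram matrix as the tensors $u_{ij}\otimes x_i$. By Gram–Schmidt orthogonalization, they span a parallelepiped of volume greater than $(3\sqrt\tau)^{p^2}$.

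On the other hand, the components of $Q_{ij}$ in $V^\perp$ and $V$ have norms at most $1$ and $\sqrt2\tau$. Expand the exterior product of the $Q_{ij}$ into $2^{p^2}$ terms accordingly. Since $\dim V^\perp\le p^2/2$, each nonzero term has at least $p^2/2$ factors in $V$. The volume is therefore at most $2^{p^2}(\sqrt2\tau)^{p^2/2}<(3\sqrt\tau)^{p^2}$, a contradiction. ∎

**4.3. Progress over a block of rounds.** The main estimate is the following.

**Lemma 4.3.** *Let $0\le t\le T$, $M=bt+\lceil\delta_1T\rceil$, and $\omega^{n^2}\le\eta\le1$. Then the event*
$$\{\pi_t\ge\eta,\ \ \pi_{t+\ell}<\eta\,\omega^{\ell M+2n}\} \tag{4.3}$$
*is negligible. For $t=T$, so is the event*
$$\{\pi_T\ge\eta,\ \ \|\lambda_T-\lambda^*\|_\infty<\eta\,\omega^{2n}\}. \tag{4.4}$$

*Proof.* We condition on additional information, which brings the residual to a known scale. The method never sees this information, so it does not accumulate from one block to the next.

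*Step 1: Reduction to a Gaussian law.* Write $E=E'+E''$ with independent centered Gaussian terms, where $E''$ has independent coordinates with standard deviations $n^{-5}\omega^{\max(|i-j|,M)}$. Let $\Sigma$ be the covariance of $E''$, and put $\sigma=n^{-5}\omega^M$ and $V=V_t$. Let $\mathcal H$ consist of $E'$ and the answers up to round $t$. By (G1), given $\mathcal H$, the matrix $S$ is Gaussian with covariance $\Sigma_V$, and
$$\Sigma_V\preceq\Sigma\preceq\sigma^2I,\qquad\Sigma_V\succeq\sigma^2\Pi_{V\cap\mathbb B_M},\qquad\Sigma_V\succeq n^{-10}\omega^{2n}\Pi_V. \tag{4.5}$$

Put $\varepsilon=\eta n^{-5}\omega^n/2$ and $\hat x=S^{-1}(v+\varepsilon g)$, where $g$ is an independent standard Gaussian vector. Let $\mathcal A$ be the intersection of (4.3) or (4.4) with $\mathcal E$ and $\{|S\hat x-v|\le2\varepsilon\sqrt n\}$. It suffices to show that $\mathcal A$ is negligible. On $\mathcal A$ we have $|\hat x|\le1$ and $|\hat x-\lambda^*|\le\eta/2$, so
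$$\psi_{2m}(\hat x,V)\ge\eta/2. \tag{4.6}$$

Given $(E',E'')$, the density of $\hat x$ is $|\det S|\,\varphi(S\hat x-v)$, where $\varphi$ is the density of $\varepsilon g$. Define a measure $\mathbb Q$ by replacing this density with $\varphi(S\hat x-v)\mathbf 1_{|\hat x|\le1}$. By (4.2), $\mathbb P(\mathcal A)\le2\mathbb Q(\mathcal A)$. The total mass of $\mathbb Q$ is at most $2+\varepsilon^{-n}\mathbb P(\mathcal E^c)\le3$, because $\varepsilon^{-n}=e^{O(n^3)}$.

Under $\mathbb Q$, the conditional law $\nu$ of $S$ given $(\mathcal H,\hat x)$ is the Gaussian law above, reweighted by $\varphi(S\hat x-v)$. It is therefore Gaussian, with covariance at most $\Sigma_V$. It remains to show that $\mathcal A$ is negligible under $\nu$, uniformly over the values of $(\mathcal H,\hat x)$ satisfying (4.6). We fix such a value and work under $\nu$.

*Step 2: The first residual.* Let $Y=A_{\hat x}\Sigma_VA_{\hat x}^\top$. By (4.5) and (4.6), fewer than $2m$ eigenvalues of $Y$ are below $\varepsilon^2$. The covariance of $S\hat x$ is $\varepsilon^2Y(Y+\varepsilon^2I)^{-1}$. It is at most $\varepsilon^2I$, and fewer than $2m$ of its eigenvalues are below $\varepsilon^2/2$.

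Let $S_0$ be the mean of $S$. We may assume that $\|S_0-I\|_2\le2n^{-2}$ and $|S_0\hat x-v|\le3\varepsilon\sqrt n$, since otherwise $\mathcal A$ is negligible by (G2). Then $x_0=S_0^{-1}v$ satisfies $|x_0-\hat x|\le6\varepsilon\sqrt n$. The residual
$$r_0=Sx_0-v=(S-S_0)\hat x+(S-S_0)(x_0-\hat x)$$
is centered Gaussian, and its last term has standard deviation $o(\varepsilon)$ in every direction. Hence $w_0=r_0/(\varepsilon\sqrt n)$ satisfies
$$\frac1{4n}\Pi_G\preceq\operatorname{Cov}(w_0)\preceq\frac2nI \tag{4.7}$$
for a subspace $G$ of codimension less than $2m$.

This already handles (4.4). For $t=T$, the vector $z=(x_0-\lambda_T)/(\varepsilon\sqrt n)$ is fixed, and $\lambda^*-\lambda_T=\varepsilon\sqrt n\,(z-S^{-1}w_0)$. By (4.7), $\mathbb E|z-w_0|^2\ge1/5$. Thus (G2) and (4.2) give $\|\lambda^*-\lambda_T\|_\infty\ge\varepsilon/3\ge\eta\omega^{2n}$ on $\mathcal E$, outside a negligible event. From now on we consider (4.3).

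*Step 3: A chain of residuals.* Let $\mathcal G_0$ be the trivial $\sigma$-field. For $1\le j\le\ell$, let $\mathcal G_j$ be generated by the answers up to round $t+j$ and by $S\hat x,Sx_0,\dots,Sx_{j-1}$, and define
$$S_j=\mathbb E[S\mid\mathcal G_j],\qquad x_j=S_j^{-1}v,\qquad r_j=Sx_j-v .$$
For $1\le j\le\ell+1$, put
$$V_j'=\{X\in V_{t+j}:\ X\hat x=Xx_0=\dots=Xx_{j-1}=0\}.$$
The subspace $V_j'$ is $\mathcal G_{j-1}$-measurable, and $\dim V-\dim V_j'=O(n)$.

The weight $\varphi(S\hat x-v)$ is $\mathcal G_1$-measurable. Hence, given $\mathcal G_j$ with $j\ge1$, the matrix $S-S_j$ is centered Gaussian with covariance $\Sigma_{V_j'}$. We stop the construction if $\|S_j-I\|_2>2n^{-2}$. By (G2), this happens only on a negligible part of $\mathcal E$.

Since $S_jx_{j-1}=Sx_{j-1}=v+r_{j-1}$, we have $x_{j-1}-x_j=S_j^{-1}r_{j-1}$, and therefore
$$r_j=(S-S_j)(x_j-x_{j-1})=(S_j-S)S_j^{-1}r_{j-1}.$$
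With $\bar\sigma=\sigma\sqrt{2M}$ and $w_j=r_j/(\varepsilon\sqrt n\,\bar\sigma^j)$, this reads
$$w_j=X_j\tilde w_{j-1},\qquad X_j=(S_j-S)/\bar\sigma,\qquad\tilde w_{j-1}=S_j^{-1}w_{j-1}, \tag{4.8}$$
where $\tilde w_{j-1}$ is $\mathcal G_j$-measurable.

*Step 4: The chain stays away from a small subspace.* Define $\Phi(Z)=\mathbb E[XZX]$, where $X$ is centered Gaussian with covariance $\Sigma_V/\bar\sigma^2$. This map is self-adjoint on $\mathbb S^n$ and preserves positive semidefiniteness. For a centered Gaussian matrix with covariance $\Sigma$, the expected square is diagonal, with entries at most $\sigma^2(M+O(1))$. Hence $\Phi(I)\preceq I$. Moreover, $M\le(b+1)T$, and
$$\dim(V\cap\mathbb B_M)\ge M(n-M)-btn\ge\delta_1Tn/2 .$$
By (4.5), it follows that $\operatorname{tr}\Phi(I)\ge\alpha n$.

Put $\tau=(\alpha/2)^\ell/200$. By (4.1), Lemma 4.2 applies to $V$ and gives a subspace $U$. Let $\Pi$ be the projection onto $G\cap U^\perp$, which has codimension at most $3m$. Then
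$$\operatorname{tr}(\Pi\,\Phi(\Pi))=\operatorname{tr}\Phi(I)-\operatorname{tr}\big((I-\Pi)(\Phi(I)+\Phi(\Pi))\big)\ge\alpha n-6m\ge\alpha n/2 .$$
Since $\ell$ is even and $\|\Pi\|_F^2\le n$, Jensen's inequality for the spectral measure of $\Phi$ gives
$$\operatorname{tr}(\Pi\,\Phi^\ell(\Pi))\ge n(\alpha/2)^\ell. \tag{4.9}$$
This is a matrix analogue of the walk-counting inequality of [1].

Let $Z_j=\Phi^{\ell-j}(\Pi)$, so that $0\preceq Z_j\preceq I$. We claim that on $\mathcal E$, outside a negligible event, for $j=0,\dots,\ell$,
$$|w_j|\le\sqrt2+o(1),\qquad w_j^\top Z_jw_j\ge\tfrac14(\alpha/2)^\ell-o(1), \tag{4.10}$$
and that, given $\mathcal G_j$, the vector $w_j$ is centered Gaussian with covariance of norm $O(1/n)$.

For $j=0$, the claim follows from (4.7), (4.9), and (G2). Suppose that it holds for $j-1$. Then $\tilde w_{j-1}=w_{j-1}+o(1)$, and by (4.8) the conditional covariance of $w_j$ has norm at most $|\tilde w_{j-1}|^2/(2M)=O(1/n)$.

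Define $\Phi_j$ like $\Phi$, with $V_j'$ in place of $V$, and let $D_j=(\Phi-\Phi_j)(I)$. By (G1), the map $\Phi-\Phi_j$ preserves positive semidefiniteness, and $\operatorname{tr}D_j=O(n/M)=O(1)$. The matrix $D_j$ is $\mathcal G_{j-1}$-measurable, because the queries of a round are fixed before its answers arrive. Hence (G2) gives $w_{j-1}^\top D_jw_{j-1}=o(1)$. Finally,
$$\mathbb E[\,|w_j|^2\mid\mathcal G_j]\le|\tilde w_{j-1}|^2,$$
$$\mathbb E[w_j^\top Z_jw_j\mid\mathcal G_j]=\tilde w_{j-1}^\top\Phi_j(Z_j)\tilde w_{j-1}\ge\tilde w_{j-1}^\top(Z_{j-1}-D_j)\tilde w_{j-1}.$$
Applying (G2) to $w_j$ and $Z_j^{1/2}w_j$ proves the claim for $j$. The number $\ell$ of steps does not depend on $T$.

*Step 5: Conclusion.* By (4.10), $|w_\ell/2|\le1$ and $\operatorname{dist}(w_\ell/2,U)^2\ge|\Pi w_\ell|^2/4>9\tau$. Lemma 4.2 gives $\psi_m(w_\ell,V)>2\tau$.

Let $Q_1,Q_2,\dots$ be an orthonormal basis of the orthogonal complement of $V_{\ell+1}'$ in $V$. The matrix $D=m^{-1}\sum_iQ_i^2$ is $\mathcal G_\ell$-measurable and has trace $O(1)$. By (G2), $w_\ell^\top Dw_\ell=o(1)$ outside a negligible event. The positive semidefinite matrix $A_{w_\ell}(\Pi_V-\Pi_{V_{\ell+1}'})A_{w_\ell}^\top$ has trace $m\,w_\ell^\top Dw_\ell$, so its $(m+1)$st largest eigenvalue is $o(1)$. Weyl's inequality now gives
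$$\psi_{2m}(w_\ell,V_{\ell+1}')\ge2\tau-o(1).$$
We have $\lambda^*=x_\ell-S^{-1}r_\ell$, and every $X\in V_{\ell+1}'\subset V_{t+\ell}$ annihilates $x_\ell$. Using (4.2), we obtain
$$\pi_{t+\ell}\ge\psi_{2m}(S^{-1}r_\ell,V_{\ell+1}')\ge\tau\varepsilon\sqrt n\,\bar\sigma^\ell\ge\eta\,\omega^{\ell M+n}n^{-O(1)}\ge\eta\,\omega^{\ell M+2n}$$
on $\mathcal E$, outside a negligible event. Thus $\mathcal A$ is negligible. ∎

*Proof of Theorem 2.3(b).* Since $A_xA_x^\top\succeq\frac12|x|^2I$, we have $\pi_0\ge1/4$ on $\mathcal E$. Apply (4.3) successively at the times $t=0,\ell,2\ell,\dots$ below $T$, starting from $\eta=1/4$, and then apply (4.4). Outside $O(T)$ negligible events, the error is at least $\omega^\chi$, where
$$\chi\le\sum_{0\le i<T/\ell}\big(\ell(bi\ell+\delta_1T+1)+2n\big)+O(T)\le\Big(\frac b2+\delta_1+\frac{2C}\ell\Big)T^2+O(T).$$
For large $T$, this is at most $(1+\delta)bT^2/2\le n^2$. In particular, all the thresholds $\eta$ lie in the range allowed by Lemma 4.3.

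The probability bounds are uniform in the seed. Averaging over the seed, we find a fixed matrix $S$ in $\mathcal E$ for which the error bound holds with probability $1-o(1)$. Proposition 4.1 supplies the corresponding problem (2.1). ∎

## 5. The trade-off between communication and iterations

Let $T^*(\epsilon,b)$ be the least $T$ with the following property: for every $n$, some method with budget $b$ achieves $\|\lambda_T-\lambda^*\|_\infty\le\epsilon$ with probability at least $1/2$, for each $d$ satisfying Assumption 2.1.

**Corollary 5.1.** *For fixed $b$ and $\epsilon\to0$,*
$$T^*(\epsilon,b)=(1+o(1))\sqrt{\frac{2\log(1/\epsilon)}{b\log(1/\omega)}} .$$
*The same formula holds when only deterministic methods with $b$ gradient evaluations per round are allowed.*

*Proof.* A method may idle, so both bounds follow from Theorem 2.3 by letting $\delta\to0$. ∎

The constants $\mu$, $\beta$, and $L$ do not enter the leading term. To leading order, quadrupling the budget halves the number of rounds and doubles the total budget $bT^*$ per dual variable. By comparison, the linear rate established in [9] for a fixed bandwidth gives a bound of order $\log(1/\epsilon)$ on the number of rounds.

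For the usual types of message, the lower bound extends to every longer horizon.

**Corollary 5.2.** *Suppose that a method requests at most $b$ objects per round, each a gradient, a Hessian-vector product, or one diagonal of the Hessian. Then Theorem 2.3(b) holds for every $n\ge CT$.*

*Proof.* Replace $S$ and $v$ by $\operatorname{diag}(S,I)$ and $(v,0)$. The construction in Proposition 4.1 still applies. Each requested object reveals at most $CT$ functionals of $S$, so the method induces one with budget $b$ in dimension $CT$. ∎

## 6. Conclusions and future research directions

Under Assumption 2.1, with exact linear messages and a fixed budget $b$, the best error guarantee that is uniform in the horizon is $\omega^{(1+o(1))bT^2/2}$. The numerical structure found in [9] thus permits superlinear convergence at a fixed communication cost per round, and gradients alone are enough to exploit it fully at this order.

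The results are asymptotic, and no attempt has been made to keep $T_0$ small. A practical version of Algorithm 3.1 would need well-conditioned probing sequences, adaptive scales, and an analysis of inexact local solutions. It also remains open what the optimal rate is for nonsmooth dual functions, or along a barrier path on which the constants of Assumption 2.1 degenerate.

## References

[1] G. R. Blakley and P. Roy, *A Hölder type inequality for symmetric matrices with nonnegative entries*, Proc. Amer. Math. Soc., 16 (1965), pp. 1244–1245.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Conference on Learning Theory, 2020; arXiv:1911.02212.

[3] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974), pp. 117–119.

[4] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

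[5] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, preprint, arXiv:2602.04842, 2026.

[6] A. Frommer, C. Schimmel, and M. Schweitzer, *Analysis of probing techniques for sparse approximation and trace estimation of decaying matrix functions*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 1290–1318.

[7] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal., 24 (1987), pp. 684–705.

[8] P. Kacham and D. P. Woodruff, *Lower bounds on adaptive sensing for matrix recovery*, in Advances in Neural Information Processing Systems, 2023; arXiv:2311.17281.

[9] E. Klintberg and S. Gros, *Numerical structure of the Hessian of the Lagrange dual function for a class of convex problems*, SIAM J. Control Optim., 55 (2017), doi:10.1137/15M1024573.

[10] I. Necoara and J. Suykens, *An interior-point Lagrangian decomposition method for separable convex optimization*, J. Optim. Theory Appl., 143 (2009), pp. 567–588.

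[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] M. J. D. Powell and Ph. L. Toint, *On the estimation of sparse Hessian matrices*, SIAM J. Numer. Anal., 16 (1979), pp. 1060–1074.

[13] S. Richter, M. Morari, and C. Jones, *Towards computational complexity certification for constrained MPC based on Lagrange relaxation and the fast gradient method*, in Conference on Decision and Control and European Control Conference, IEEE, 2011, pp. 5223–5229.

[14] A. Rodomanov and Y. Nesterov, *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM J. Optim., 31 (2021), pp. 785–811.
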